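\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,cite,hyperref}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\tr}{\mathsf{tr}}

\title{A Short Proof of the Transferability of coVariance Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coVariance neural network (VNN) is a graph convolutional network whose graph is a covariance matrix. Sihag, Mateos, McMillan and Ribeiro proved that a VNN transfers between datasets with $m_1$ and $m_2$ features that discretize the same Lipschitz graphon. Their error bound has order $m_1^{1-3\zeta/2}+m_2^{1-3\zeta/2}$, where $\zeta$ measures how evenly variance is spread over the features. Their proof tracks the eigenvalues and eigenfunctions of a limit operator, and it requires band-limited filters and a spectral gap. We prove the theorem in less than a page, without these two hypotheses, without a limit network, and without citing any perturbation theorem. The point is that a dataset with $m$ features gives an operator with at most $m+1$ eigenspaces, and the cost of treating them one at a time is already allowed by the exponent. Two supplements improve the exponent from $3\zeta/2-1$ to $\zeta$ and cover the eigenvalue-normalized covariance matrices used in practice.
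\end{abstract}

\section{Introduction}

The same phenomenon is often recorded at several resolutions, as when cortical thickness is averaged over the regions of a coarse or a fine brain atlas. A coVariance neural network (VNN)~\cite{vnn} can be run at any of these resolutions with the same parameters. The main theorem of Sihag, Mateos, McMillan and Ribeiro~\cite[Theorem~3]{source} says that the resulting outputs are close. (A journal version is~\cite{journal}. All numbering below refers to~\cite{source}.)

The proof in~\cite[Appendix~E]{source} has five lemmas. It compares each VNN with a network on the limit graphon, matches the eigenvalues of the two operators, and bounds the distance between matched eigenfunctions by a Davis--Kahan type theorem. This last step needs a spectral gap, and summing it over the spectrum needs a band limit.

We compare the two VNNs directly and match nothing. An eigenvector at the coarser resolution $m$ is an approximate eigenvector at the finer one, so a Lipschitz filter treats it almost identically at both. Every signal is a sum of at most $m+1$ orthogonal eigenvectors of the coarser operator. The triangle inequality therefore gives an error of order $\sqrt m\,\delta$, where $\delta$ bounds the mesh of the discretization. The theorem only asks for $m\delta^{3/2}$, which is no smaller because $m\delta\ge1$.

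\medskip\noindent
{\bf Contributions:}
\begin{itemize}
\item[-] {\bf A short proof of transferability:} Theorem~\ref{main} is the theorem of~\cite{source} with the band limit and the spectral gap removed. Appendix~\ref{pfmain} is its entire proof. The only spectral fact used is that a symmetric matrix has an orthonormal eigenbasis.
\item[-] {\bf Two supplements:} Adding Bessel's inequality improves the rate and recovers the explicit constant of~\cite{source} without its gap term (Theorem~\ref{sharp}). A change of variables extends the argument to covariance matrices divided by their largest eigenvalue (Theorem~\ref{normalized}). Neither supplement is used in the proof of Theorem~\ref{main}.
\end{itemize}

\noindent
{\bf Related Literature.}
The proof in~\cite{source} adapts that of Ruiz, Chamon and Ribeiro~\cite{ruiz}. Our passage from filters to networks is their recursion over layers, which we write out. The recent spatiotemporal extension~\cite{stvnn} invokes the bound of~\cite{journal} and keeps the exponent $3\zeta/2-1$.

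The closest antecedent of our filter estimate is due to Levie, Huang, Bucci, Bronstein and Kutyniok~\cite{levie}. They bound the error of a Lipschitz filter one eigenvector at a time and pay the square root of the number of eigenvectors, and we borrow this idea. They expand in eigenvectors of the continuous model, which leads them to work with band-limited signals. We expand in eigenvectors of the coarser discrete model. The estimate then holds for every signal, including those produced by the nonlinearity.

Other gap-free filter estimates are known. For a polynomial $\sum_k h_k\lambda^k$ one can telescope powers~\cite{kenlay,velasco}. The resulting constant $\sum_k k|h_k|$ is not controlled by the Lipschitz constant uniformly in the degree, and the method does not cover nonzero responses that vanish on an interval, such as the band-limited ones of~\cite{source}. Maskey, Levie and Kutyniok~\cite{maskey} obtain a linear bound from the theory of operator Lipschitz functions, assuming that the response has a Lipschitz derivative. Finally, Lipschitz functions of self-adjoint operators are Lipschitz in the Hilbert--Schmidt norm. This fact goes back to Birman and Solomyak; see Kittaneh~\cite{kittaneh}. It has been applied to graph networks by Koke~\cite{koke}, who also works without a limit object, and to precision-matrix filters in~\cite{precision}. One could assemble a proof of Theorem~\ref{main} from this inequality, but the theorem needs less: a single-eigenvector estimate and a pointwise bound on the kernels suffice. Theorem~\ref{sharp} does use a form of the inequality, which we prove, and its first part is a graphon counterpart of Koke's stability bound.

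\section{coVariance Neural Networks}

We recall the model of~\cite{source}, list its assumptions, and then state the results. Throughout, $\|\cdot\|_2$ is the $L^2$ norm on $[0,1]$ or $[0,1]^2$, and $\|\cdot\|$ is the operator norm on $L^2[0,1]$.

\subsection{Architecture}

Let $\bC_m$ be a nonzero $m\times m$ covariance matrix with entries in $[-1,1]$. Each feature is assigned an interval whose length is its share of the total variance:
\begin{align}
\rho_i=\frac{1}{\tr(\bC_m)}\sum_{j=1}^i[\bC_m]_{jj}\;,\qquad
\cU_1=[0,\rho_1]\;,\qquad \cU_i=(\rho_{i-1},\rho_i]\quad(2\le i\le m)\;.
\end{align}
The continuous representation of $\bx\in\mR^m$ is the function $y_{\bx}$ equal to $[\bx]_i$ on $\cU_i$. That of $\bC_m$ is the kernel $\bW_{\bC_m}$ equal to $[\bC_m]_{ij}$ on $\cU_i\times\cU_j$, which acts on $L^2[0,1]$ by
\begin{align}
(T_mz)(u)=\int_0^1\bW_{\bC_m}(u,v)\,z(v)\,{\sf d}v\;.
\end{align}
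The norm of an integral operator on $[0,1]$ is at most the supremum of the absolute value of its kernel, so $\|T_m\|\le1$. Also, $T_m$ is self-adjoint and has rank at most $m$. It acts as a symmetric matrix on its range and vanishes on the orthogonal complement. Hence \emph{$L^2[0,1]$ is the orthogonal sum of at most $m+1$ eigenspaces of $T_m$.}

\begin{definition}[Filters and VNNs]\label{defvnn}
For a frequency response $h:[-1,1]\to\mR$, the filter $h(T_m)$ multiplies the $\lambda$-eigenspace of $T_m$ by $h(\lambda)$. Given responses $h^\ell_{fg}$ and a pointwise nonlinearity $\sigma$, the VNN with $L$ layers and $F$ outputs per layer is defined by
\begin{align}\label{network}
z_\ell[f]=\sigma\Big(\sum_g h^\ell_{fg}(T_m)\,z_{\ell-1}[g]\Big)\;,\qquad 1\le\ell\le L,\quad 1\le f\le F\;,
\end{align}
where layer $0$ consists of the input $z_0$. For the input $z_0=y_{\bx_m}$, we write $y_m[f]=z_L[f]$.
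\end{definition}
\noindent
For a polynomial response, $h(T_m)$ is the usual filter $\sum_kh_kT_m^k$. The proofs also apply to as many as $F$ inputs, on taking maxima over them.

\begin{remark}[Scaling]\label{scaling}
The function $T_my_{\bx}$ represents the vector $\bC_m\bD_m\bx$, where $\bD_m={\sf diag}(|\cU_1|,\dots,|\cU_m|)$. The weights $\bD_m$ are left implicit in~\cite[Appendix~C]{source}, and the network analyzed there is~\eqref{network}. Some scaling is indispensable, since the all-ones matrix multiplies the all-ones vector by $m$. The experiments in~\cite{source} use a different scaling, which is the subject of Theorem~\ref{normalized}.
\end{remark}

\subsection{Transferability of VNNs}

\noindent
{\bf Problem Statement.} Datasets $(\bC_m,\bx_m)$ are given for an infinite set of resolutions $m$. With the responses $h^\ell_{fg}$ and the nonlinearity held fixed, the task is to bound $\|y_{m_1}[f]-y_{m_2}[f]\|_2$ under the following assumptions.
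\begin{itemize}
\item[{\bf A1.}] (Dominance.) There are $\Omega>0$ and $\zeta\in(0,1]$ such that $\max_i|\cU_i|=\max_i[\bC_m]_{ii}/\tr(\bC_m)\le\Omega m^{-\zeta}$.
\item[{\bf A2.}] (Lipschitz graphon.) We have $[\bC_m]_{ij}=\bW(\rho_i,\rho_j)$ for a symmetric $\bW:[0,1]^2\to[-1,1]$ with
$|\bW(u,v)-\bW(u',v')|\le\alpha(|u-u'|+|v-v'|)$.
\item[{\bf A3.}] (Lipschitz signal.) We have $[\bx_m]_i=y(\rho_i)$ for an $\alpha_2$-Lipschitz function $y:[0,1]\to\mR$.
\item[{\bf A4.}] (Filters.) Each response $h$ is $\alpha_3$-Lipschitz and satisfies $|h|\le1$ on $[-1,1]$.
\item[{\bf A5.}] (Nonlinearity.) The function $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.
\end{itemize}
The statement in the main text of~\cite{source} is informal, and these are the hypotheses of its proof. They appear in Appendices~C and~E there, with A5 entering through the layer argument of~\cite{ruiz}. They are listed explicitly in~\cite[Section~III-D]{stvnn}. The proof in~\cite{source} further assumes $\zeta>2/3$, $\|y\|_2\le1$, band-limited responses, and separated eigenvalues within the band. We assume none of these.

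The sampling relation in A2 cannot be replaced by mere convergence to $\bW$. For example, take $\bC_m=(1-1/\log m)\mathbf 1\mathbf 1^{\sf T}$ for $m\ge3$, $\bx_m=\mathbf 1$, and one ReLU layer with $h(\lambda)=\lambda$. The kernels converge uniformly to $1$, but the outputs $1-1/\log m$ converge more slowly than any power of $m$.

\begin{theorem}[Transferability of VNNs]\label{main}
Under A1--A5, for all resolutions $m_1,m_2$ and all $f\in\{1,\dots,F\}$,
\begin{align}\label{mainbound}
\|y_{m_1}[f]-y_{m_2}[f]\|_2\le LF^L\beta\Big(\frac{1}{m_1^{3\zeta/2-1}}+\frac{1}{m_2^{3\zeta/2-1}}\Big)\;,
\end{align}
where $\beta=\Omega^{3/2}(\alpha_2+3\alpha\alpha_3\|y\|_\infty)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pfmain}.
\end{proof}
\noindent
If $\|y\|_2\le1$ as in~\cite{source}, then $|y|\le1$ at some point, and so $\|y\|_\infty\le1+\alpha_2$. In that case $\beta$ is bounded in terms of $\Omega,\alpha,\alpha_2,\alpha_3$ alone.

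\subsection{Sharper Rates and Normalized Covariance Matrices}

One step in the proof of Theorem~\ref{main} loses a factor $\sqrt m$. Bessel's inequality removes this loss.

\begin{theorem}[Sharper Rate]\label{sharp}
Under A4 and A5 alone,
\begin{align}\label{general}
\|y_{m_1}[f]-y_{m_2}[f]\|_2\le F^L\Big(\|y_{\bx_{m_1}}-y_{\bx_{m_2}}\|_2+L\alpha_3\|\bW_{\bC_{m_1}}-\bW_{\bC_{m_2}}\|_2\,\|y_{\bx_{m_1}}\|_2\Big)\;.
\end{align}
Under A1--A5,
\begin{align}\label{sharpbound}
\|y_{m_1}[f]-y_{m_2}[f]\|_2\le LF^L\,\frac{\Omega\,(\alpha_2+2\alpha\alpha_3\|y\|_2)}{\sqrt3}\Big(\frac1{m_1^{\zeta}}+\frac1{m_2^{\zeta}}\Big)\;.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{pfsharp}.
\end{proof}
\noindent
Theorem~3 of~\cite{source} leaves $\beta$ unspecified. For $\|y\|_2\le1$, Lemma~7 there gives the value
\[
\Omega^{3/2}\Big(\alpha_2+\alpha\alpha_3+\frac{\pi\alpha m_{\sf c}}{2\Delta_c}\Big)\;,
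\]
where $m_{\sf c}$ counts the eigenvalues in the band and $\Delta_c$ is their separation. This value is also recovered. Indeed, A1 forces $\Omega m^{1-\zeta}\ge1$, so $\Omega m^{-\zeta}\le m^{-1/2}\,\Omega^{3/2}m^{1-3\zeta/2}$. Since $2/\sqrt{3m}\le1$ for $m\ge2$, the bound~\eqref{sharpbound} implies~\eqref{mainbound} with $\beta=\Omega^{3/2}(\alpha_2+\alpha\alpha_3)$ whenever $m_1,m_2\ge2$.

Our last result concerns the VNN as it is implemented in~\cite{source}.

\begin{theorem}[Eigenvalue-Normalized VNNs]\label{normalized}
Assume A1--A5. Run the recursion~\eqref{network} in $\mR^m$ with input $\bx_m$ and with $\bS_m=\bC_m/\lambda_{\max}(\bC_m)$ in place of $T_m$. Let $\hat y_m[f]$ be the continuous representation of the $f$-th output. Then
\begin{align}
\|\hat y_{m_1}[f]-\hat y_{m_2}[f]\|_2\le LF^L\beta'\Big(\frac1{m_1}+\frac1{m_2}\Big)\;,
\end{align}
where $\beta'$ depends only on $\bW$, $y$ and $\alpha_3$.
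\end{theorem}
\begin{proof}
See Appendix~\ref{pfnormalized}.
\end{proof}

\section{Discussion}

The proof of Theorem~\ref{main} shortens that of~\cite{source} in three places. The integral estimates of Lemmas~3 and~4 there become the pointwise bounds~\eqref{data}. The eigenvalue and eigenfunction analysis of Lemmas~5 and~6, including the two perturbation theorems it cites, becomes the two lines~\eqref{one} and~\eqref{all}. The limit network disappears, and with it the spectral theory of operators of infinite rank. Only the recursion over layers is retained.

The exponent in~\eqref{mainbound} reflects the method of proof. For $\zeta=1$ it gives the rate $m^{-1/2}$, while Theorem~\ref{sharp} gives $m^{-1}$. Moreover, Lemma~\ref{variance} below shows that A1 and A2 always imply A1 with $\zeta=1$, for a value of $\Omega$ depending on $\bW$. The rate $m^{-1}$ cannot be improved. Take $\bW\equiv1$, $y(u)=u$, $L=F=1$, $h(\lambda)=\lambda$ and $\sigma={\sf ReLU}$. Then $\rho_i=i/m$ and $y_m[1]\equiv\frac12+\frac1{2m}$, so the outputs at resolutions $m$ and $2m$ differ by $\frac1{4m}$.

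Like the original theorem, our rates concern covariance matrices that sample the graphon exactly. For estimated covariance matrices, \eqref{general} still applies, and its right side can be computed from the two datasets.

\begin{appendices}

\section{Proof of Theorem~\ref{main}}\label{pfmain}

By symmetry, assume $m_1\le m_2$. Put $m=m_1$, $\delta=\Omega m^{-\zeta}$, $T=T_{m_1}$ and $T'=T_{m_2}$. By A1, all intervals of both partitions have length at most $\delta$. Since $m$ of them cover $[0,1]$, we have $m\delta\ge1$.

\medskip\noindent
{\bf Analysis of the data.}
Let $r(u)$ and $r'(u)$ be the right endpoints of the intervals containing $u$ in the two partitions. Both lie in $[u,u+\delta]$, so $|r-r'|\le\delta$. By A2 and A3, $y_{\bx_{m_1}}(u)=y(r(u))$ and $\bW_{\bC_{m_1}}(u,v)=\bW(r(u),r(v))$, and likewise for $m_2$ with $r'$. Hence, at every point,
\begin{align}\label{data}
|y_{\bx_{m_1}}-y_{\bx_{m_2}}|\le\alpha_2\delta\qquad\text{and}\qquad|\bW_{\bC_{m_1}}-\bW_{\bC_{m_2}}|\le2\alpha\delta\;.
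\end{align}
In particular, $\|T-T'\|\le2\alpha\delta$.

\medskip\noindent
{\bf Analysis of a filter.}
Let $h$ be one of the responses and suppose that $T\phi=\lambda\phi$. Split $\phi=\sum_\mu\psi_\mu$ into orthogonal components with $T'\psi_\mu=\mu\psi_\mu$. By A4,
\begin{align}\label{one}
\|(h(T)-h(T'))\phi\|_2^2=\sum_\mu|h(\lambda)-h(\mu)|^2\|\psi_\mu\|_2^2
\le\alpha_3^2\sum_\mu|\lambda-\mu|^2\|\psi_\mu\|_2^2=\alpha_3^2\|(T-T')\phi\|_2^2\;.
\end{align}
Since $T$ has at most $m+1$ eigenspaces, any $z\in L^2[0,1]$ can be written as $z=\sum_ic_i\phi_i$ with at most $m+1$ orthonormal eigenvectors $\phi_i$ of $T$. By Cauchy--Schwarz, $\sum_i|c_i|\le\sqrt{m+1}\,\|z\|_2\le\frac32\sqrt m\,\|z\|_2$. Therefore
\begin{align}\label{all}
\|(h(T)-h(T'))z\|_2\le\alpha_3\sum_i|c_i|\,\|(T-T')\phi_i\|_2\le\varepsilon\|z\|_2\;,\qquad\text{where }\varepsilon=3\alpha\alpha_3\sqrt m\,\delta\;.
\end{align}

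\medskip\noindent
{\bf Analysis of the layers.}
Let $z_\ell[f]$ and $z'_\ell[f]$ be the signals in~\eqref{network} for $T$ and $T'$, with inputs $z_0$ and $z_0'$. Set $e_\ell=\max_f\|z_\ell[f]-z'_\ell[f]\|_2$. Every filter has norm at most $1$ and $|\sigma(t)|\le|t|$, so $\|z_\ell[f]\|_2\le F^\ell\|z_0\|_2$. Now use that $\sigma$ is $1$-Lipschitz, and apply the identity
\[
h(T)z-h(T')z'=h(T')(z-z')+(h(T)-h(T'))z
\]
to each of the at most $F$ terms in~\eqref{network}. This gives $e_\ell\le Fe_{\ell-1}+\varepsilon F^\ell\|z_0\|_2$. Dividing by $F^\ell$ and summing over $\ell$, we get
\begin{align}\label{layers}
e_L\le F^L\big(\|z_0-z_0'\|_2+L\varepsilon\|z_0\|_2\big)\;.
\end{align}

Take $z_0=y_{\bx_{m_1}}$ and $z_0'=y_{\bx_{m_2}}$. Then $\|z_0\|_2\le\|y\|_\infty$, and~\eqref{data} and~\eqref{layers} give
\[
e_L\le LF^L\big(\alpha_2+3\alpha\alpha_3\|y\|_\infty\big)\sqrt m\,\delta\;.
\]
Since $m\delta\ge1$, we have $\sqrt m\,\delta\le m\delta^{3/2}=\Omega^{3/2}/m_1^{3\zeta/2-1}$, and~\eqref{mainbound} follows.\qed

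\section{Proof of Theorem~\ref{sharp}}\label{pfsharp}

We keep the notation of Appendix~\ref{pfmain}. The derivation of~\eqref{layers} uses only A4 and A5. It is valid for all inputs in $L^2[0,1]$ and for any $\varepsilon$ that bounds $\|h(T)-h(T')\|$ for all the responses.

Let $\bE$ be the kernel of $T-T'$. For the orthonormal vectors $\phi_i$ in~\eqref{all}, Bessel's inequality gives
\[
\sum_i\|(T-T')\phi_i\|_2^2=\int_0^1\sum_i\langle\bE(u,\cdot),\phi_i\rangle^2\,{\sf d}u\le\|\bE\|_2^2\;.
\]
Applying Cauchy--Schwarz to the middle term of~\eqref{all}, we obtain
\begin{align}\label{bessel}
\|h(T)-h(T')\|\le\alpha_3\|\bE\|_2\;.
\end{align}
Together with~\eqref{layers}, this proves~\eqref{general}.

Now assume A1--A5. Let ${\rm id}(u)=u$ and $d=\|r-{\rm id}\|_2+\|r'-{\rm id}\|_2$. We have $\|r-{\rm id}\|_2^2=\frac13\sum_i|\cU_i|^3\le\frac13\max_i|\cU_i|^2$, and likewise for $r'$. Thus $d\le\Omega(m_1^{-\zeta}+m_2^{-\zeta})/\sqrt3$. By A2 and A3,
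\[
\|y_{\bx_{m_1}}-y\|_2+\|y-y_{\bx_{m_2}}\|_2\le\alpha_2d\qquad\text{and}\qquad\|\bE\|_2\le2\alpha\|r-r'\|_2\le2\alpha d\;.
\]
Change the input from $y_{\bx_{m_1}}$ to $y$, then the operator from $T$ to $T'$, and then the input from $y$ to $y_{\bx_{m_2}}$. Apply~\eqref{layers} to each change, with $\varepsilon=0$ for the first and third and $\varepsilon=2\alpha\alpha_3d$ for the second. The total is at most $F^L(\alpha_2+2L\alpha\alpha_3\|y\|_2)\,d$, which proves~\eqref{sharpbound}.\qed

\section{Proof of Theorem~\ref{normalized}}\label{pfnormalized}

We first show that the variances are bounded away from zero.

\begin{lemma}[Lower Bound on Variances]\label{variance}
Under A1 and A2, $c=\min_u\bW(u,u)$ is positive. Consequently, $|\cU_i|\le1/(cm)$ at every resolution $m$.
\end{lemma}
\begin{proof}
The function $w(u)=\bW(u,u)$ is $2\alpha$-Lipschitz, and $w(\rho_i)=\tr(\bC_m)|\cU_i|$. The last interval of positive length ends at $1$, so $0<w(1)\le\tr(\bC_m)\,\Omega m^{-\zeta}$. Hence $\tr(\bC_m)\to\infty$, and we may fix $m$ with $\tr(\bC_m)>2\alpha$. Every $u\in[0,1]$ lies in the closure of some $\cU_i$ of positive length, and then
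\[
w(u)\ge w(\rho_i)-2\alpha|\cU_i|=(\tr(\bC_m)-2\alpha)|\cU_i|>0\;.
\]
Thus $c>0$ by continuity. At every resolution, $[\bC_m]_{ii}\le1$ and $\tr(\bC_m)\ge cm$, which gives the second claim.
\end{proof}

Below, implied constants depend only on $\bW$, $y$ and $\alpha_3$. Put $s(u)=\sqrt{\bW(u,u)}\in[\sqrt c,1]$, and let $\bR(u,v)=\bW(u,v)/(s(u)s(v))$ be the correlation kernel. By Lemma~\ref{variance}, the functions $s$, $y/s$ and $\bR$ are bounded and Lipschitz.

\medskip\noindent
{\bf Change of variables.}
Fix a resolution $m$ with right-endpoint map $r$. Let $a=s\circ r$, let $J\bx=y_{\bx}/a$, and let $A_m$ be the self-adjoint operator with kernel $\bR(r(u),r(v))$. Since $|\cU_j|=s(\rho_j)^2/\tr(\bC_m)$, for $u\in\cU_i$ we have
\[
(A_mJ\bx)(u)=\sum_j\frac{[\bC_m]_{ij}}{s(\rho_i)s(\rho_j)}\cdot\frac{[\bx]_j}{s(\rho_j)}\cdot\frac{s(\rho_j)^2}{\tr(\bC_m)}=\frac{(J\bC_m\bx)(u)}{\tr(\bC_m)}\;.
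\]
The map $J$ is a bijection onto the step functions of the partition, and this space contains the range of $A_m$. Therefore $\|A_m\|=\lambda_{\max}(\bC_m)/\tr(\bC_m)\ge1/m$. Moreover, $\hat T_m=A_m/\|A_m\|$ satisfies $\hat T_mJ=J\bS_m$. Evaluating on eigenvectors of $\bS_m$ gives $h(\hat T_m)J=Jh(\bS_m)$. After applying $J$, the network thus has input $z_0=(y/s)\circ r$ and layers
\[
z_\ell[f]=\frac{\sigma(ap)}{a}\;,\qquad p=\sum_gh^\ell_{fg}(\hat T_m)\,z_{\ell-1}[g]\;,
\]
and $\hat y_m[f]=a\,z_L[f]$. Since $|\sigma(ap)/a|\le|p|$, we have $\|z_\ell[f]\|_2\le\|p\|_2\le F^\ell\|z_0\|_2$.

\medskip\noindent
{\bf Analysis of a filter.}
The operator $A$ with kernel $\bR$ is nonzero, because $\bR$ is continuous and $\bR(u,u)=1$. Also $\|A_m-A\|=O(1/m)$ by Lemma~\ref{variance}. Together with $\|A_m\|\ge1/m$, this bounds $\|A_m\|$ below by a positive constant depending only on $\bW$.

Now let $m=m_1\le m_2$, and use primes for resolution $m_2$. Since $|r-r'|\le1/(cm)$, the kernels of $A_{m_1}$ and $A_{m_2}$ differ uniformly by $O(1/m)$. Hence so do their norms, and so do the kernels of $\hat T_{m_1}$ and $\hat T_{m_2}$. These last two operators are self-adjoint, of finite rank and of norm $1$. The proof of~\eqref{bessel} therefore applies, and $\|h(\hat T_{m_1})-h(\hat T_{m_2})\|=O(1/m)$.

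\medskip\noindent
{\bf Analysis of the layers.}
We have $\|a-a'\|_\infty=O(1/m)$. By A5, at every point,
\[
\Big|\frac{\sigma(ap)}{a}-\frac{\sigma(a'p')}{a'}\Big|
\le|ap|\,\Big|\frac1a-\frac1{a'}\Big|+\frac{|ap-a'p'|}{a'}
\le|p-p'|+\frac{2|a-a'|}{\sqrt c}\,|p|\;.
\]
So the recursion leading to~\eqref{layers} holds with $\varepsilon=O(1/m)$. As $\|z_0\|_2=O(1)$ and $\|z_0-z_0'\|_2=O(1/m)$, we get $e_L=O(LF^L/m)$. Finally, since $a'\le1$,
\[
\|\hat y_{m_1}[f]-\hat y_{m_2}[f]\|_2\le\|a-a'\|_\infty\|z_L[f]\|_2+e_L=O(LF^L/m_1)\;,
\]
which proves the theorem.\qed

\end{appendices}

\end{document}
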